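# A Square-Root Law for Top-$m$ Data Values Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Data selection with the Shapley value needs only the $m$ most valuable of $n$ data points, and data features are believed to make these points cheaper to find. However, the existing guarantee is linear in $n$ even with features, and it is not known how many model trainings features can save. We answer this question, up to logarithmic factors, for every kernel and every dataset. We work at tolerance $\varepsilon/n$, the scale of a single data value. We assume that expected absolute marginal contributions are at most $\mathrm{polylog}(n)/n$, but not that the utility is monotone or smooth. The optimal number of trainings is then $\tilde\Theta(\sqrt n/\rho^2)$, where $\rho$ is the smallest $L_4$ norm of a centered function in the feature class that reaches height $\Theta(\varepsilon)$. This gives $\sqrt{nd}/\varepsilon^2$ trainings for $d$ clusters and $\sqrt n/\varepsilon^2$ for the radial basis function kernel on a grid. No feature class does better than $\sqrt n$ unless it determines the answer from two trainings. The upper bound rests on a new unbiased estimator of all $n$ values that is *both sparse and sub-Gaussian*. The lower bound holds for all adaptive algorithms.

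## 1 INTRODUCTION

Data valuation scores each training point by its contribution to a model, most commonly through the Shapley value (SV) (Ghorbani & Zou, 2019). Every evaluation of the underlying utility requires training a model, so the number of evaluations (*queries*) is the main cost. Applications such as data selection and noisy data detection use only the $m$ highest or lowest values.

Lin et al. (2025) propose to exploit this together with the observation that similar data points have similar values. Their GPGapE algorithm treats each point as a bandit arm and models the values with a Gaussian process (GP). For the radial basis function (RBF) kernel in dimension $D$, they prove a bound of $\mathcal O(n\log^{D+1}n)$ queries at a fixed tolerance.

This bound does not yet show a benefit from features, since a bandit algorithm without features is also near-linear. Moreover, the $n$ values of a $[0,1]$-valued utility sum to at most $1$, so a useful tolerance has the form $\varepsilon/n$. At that tolerance their bound is of order $n^3/\varepsilon^2$ in the worst case. **How many trainings are needed to find the top-$m$ data values at the scale on which they differ, and how does this number depend on the features?**

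We show that features can reduce the dependence on $n$ to $\sqrt n$ and no further. Their effect is measured by a fourth moment, whereas GP confidence intervals are governed by second moments. Our contributions are:

- Constructing the *exchange sampler*, an unbiased estimator of all data values that is as sparse as marginal contributions and is sub-Gaussian in every direction (Theorem 4.1).
- Deriving from it a top-$m$ algorithm for any convex symmetric feature class, including any ball of a reproducing kernel Hilbert space (RKHS) (Theorem 4.3).
- Proving a lower bound for *each* such class, which matches up to logarithmic factors and a constant factor in the tolerance (Theorem 4.4).
- Computing the resulting rates for clustered, Lipschitz and RBF values (Sec. 5).

## 2 SETTING AND PRELIMINARIES

### 2.1 DATA VALUATION AND SHAPLEY VALUE

Let $N=\{1,\dots,n\}$ index data points $z_1,\dots,z_n$, and let $U:2^N\to[0,1]$ be a utility. A query returns $U(S)$ exactly. For $S\subseteq N\setminus\{i\}$, put $\Delta_i(S)=U(S\cup\{i\})-U(S)$.

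Let $P_i$ be the distribution that draws a size uniformly from $\{0,\dots,n-1\}$ and then a uniform subset of $N\setminus\{i\}$ of that size. Equivalently, it draws $p$ uniformly from $[0,1]$ and includes each point independently with probability $p$ (Owen, 1972). Define
$$\varphi_i=\mathbb E_{S\sim P_i}\,\Delta_i(S),\qquad a_i=\mathbb E_{S\sim P_i}\,|\Delta_i(S)| .$$
Then $\varphi$ is the SV, and $\sum_i\varphi_i=U(N)-U(\emptyset)$ (*efficiency*). We call $f=n\varphi$ the *normalized values*.

Throughout, $\|h\|_q=(\sum_i|h_i|^q)^{1/q}$, $H=\sum_{r=1}^n1/r$ and $\ell=\ln(4n)\ge H$. The notation $\tilde{\mathcal O},\tilde\Omega,\tilde\Theta$ hides powers of $\ell$.

### 2.2 SETTINGS

**Definition 2.1** ($V$-regular utility). For $V\ge1$, the utility $U$ is $V$-regular if $a_i\le V/n$ for every $i$.

This is an average form of diminishing returns. If $\mathbb E|\Delta_i(S)|=\mathcal O(1/l)$ for a random $S$ of size $l-1$, then $V=\mathcal O(\log n)$. Individual marginal contributions may still be as large as $\pm1$.

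**Features.** We assume $f\in\Phi$ for a known nonempty convex set $\Phi=-\Phi\subseteq\mathbb R^n$. The assumption of Lin et al. (2025) is of this form: $\Phi$ consists of the vectors $(F(z_i))_{i\in N}$ with $F$ in an RKHS ball.

**Definition 2.2** (Query complexity). Let $f_{(m)}$ be the $m$-th largest entry of $f$. An $m$-element set is *valid* if all its members satisfy $f_i\ge f_{(m)}-\varepsilon$. Consider algorithms that, given any $m$, return a valid set with probability at least $1-\delta$ on every $V$-regular $U$ with $f\in\Phi$. Let $Q(\Phi,V,\varepsilon,\delta)$ be the least worst-case expected number of queries of such an algorithm. We always take $\delta\le1/4$.

This is the $(\varepsilon/n,\delta)$-approximation of Lin et al. (2025).

**Definition 2.3** ($L_4$ modulus).
$$\rho(\varepsilon)=\inf\Big\{\Big(\frac1n\sum_i h_i^4\Big)^{1/4}:\ h\in\Phi,\ \sum_ih_i=0,\ \|h\|_\infty\ge\varepsilon\Big\},\qquad \inf\emptyset=\infty .$$

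A large modulus means that the features force a change in one value to spread to many others. By rescaling $h$, either $\rho(\varepsilon)\le\varepsilon$ or $\rho(\varepsilon)=\infty$.

## 3 RELATED WORKS

**SV approximation.** For bounded utilities, Li et al. (2026) obtain $\ell_2$ error $\eta$ with $\mathcal O(n/\eta^2)$ queries. A root-mean-square error of $\varepsilon/n$ thus costs $\mathcal O(n^2/\varepsilon^2)$. Their estimator, like that of Wang & Jia (2023), correlates the utility with subset membership. We start from the same identity. Lee et al. (2025) estimate the total value of one large group with $\tilde{\mathcal O}(n)$ queries under first- and second-order uniform stability. Proposition 4.2 gives $\tilde{\mathcal O}(\sqrt n)$ under a weaker assumption.

**Top-$m$ SVs identification.** Kolpaczki et al. (2021; 2025) and Lin et al. (2025) adaptively allocate samples of marginal contributions. An algorithm that observes only $\Delta_i(S)$ for $S\sim P_i$ cannot be sublinear. To see this, split $N$ into two equal clusters and let $U(S)=\mathbb 1(|S\cap A|>n/4)$, where $A$ is one of them. This utility is $2$-regular, and each observation is nonzero with probability at most $2/n$. Hence $\Omega(n)$ observations are needed to identify $A$. To our knowledge, no previous work characterizes the query complexity in terms of the features.

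**Techniques.** Ron et al. (2011) prove $\sqrt n$-type bounds for a different problem, estimating the total influence of a monotone Boolean function. Our lower bound develops their idea of hiding a majority function behind an address. It also uses the unbiased extraction idea of Elias (1972). Our sampler combines recursive bisection with first-return maps (Kac, 1947), known in cryptography as cycle walking (Black & Rogaway, 2002). It can be viewed as an algorithmic transport on the cube, a topic studied by Beigi et al. (2025) with costs polynomial in the dimension. The duality between linear estimators and a modulus of continuity follows Donoho (1994), where the norm is $L_2$.

## 4 TOP-$m$ DATA VALUES IDENTIFICATION

We construct the sampler in Sec. 4.1, turn it into a top-$m$ algorithm in Sec. 4.2, and state the lower bound in Sec. 4.3.

### 4.1 THE EXCHANGE SAMPLER

A random restriction and a random threshold reduce the problem to estimating $\mathbb E[\chi(x)(x-\frac12\mathbf 1)]$. Here $x$ is uniform on a cube $\{0,1\}^R$, and $\chi$ is a coloring of the cube by $\pm1$.

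Draw $y$ independently of $x$. Suppose we can find a point $x'$ that is uniformly distributed, has the color of $x$, and is close to $y$. Then $\chi(x)(x'-y)$ has the required mean. It is sparse because $x'$ is close to $y$, and sub-Gaussian because $x'$ and $y$ are each uniform. We obtain $x'$ from a *color-preserving bijection* of the pairs $(x,y)$ that exchanges almost all coordinates.

For a pair $s=(x,y)$, write $\chi(s)=\chi(x)$. Let $\sigma_Bs$ be the pair obtained by swapping $x_j$ and $y_j$ for all $j\in B$.

---

**Algorithm 1** The exchange sampler

1. Draw $r\in\{1,\dots,n\}$ with probability $1/(rH)$, and a uniform $r$-subset $R\subseteq N$.
2. Let $O$ be $\emptyset$ or $N\setminus R$ by a fair coin. For $x\in\{0,1\}^R$, put $S(x)=O\cup\{j:x_j=1\}$.
3. Draw $\theta$ uniformly from $[0,1]$. Put $\chi(x)=1$ if $U(S(x))>\theta$, and $\chi(x)=-1$ otherwise.
4. Draw $x,y,w$ independently and uniformly from $\{0,1\}^R$. Fix a balanced binary tree of subsets with root $R$ and singleton leaves.
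5. Compute $(x',y')=X_R(x,y)$ and **return** $Z=2H\chi(x)(x'-y)$, extended by zero outside $R$.

**Procedure** $X_B(s)$, for a node $B$ and a pair $s=(x,y)$

- (E1) If $\chi(\sigma_Bs)=\chi(s)$, **return** $\sigma_Bs$.
- (E2) If $B=\{i\}$, **return** $s$. Call this a *refusal* at $i$.
- (E3) Let $c=-\chi(x_{R\setminus B},w_B)$. If $\chi(s)\ne c$, set $s\leftarrow\sigma_Bs$.
- (E4) With $B_1,B_2$ the children of $B$, set $s\leftarrow X_{B_2}(X_{B_1}(s))$. If now $\chi(\sigma_Bs)=c$, set $s\leftarrow\sigma_Bs$ and repeat (E4).
- (E5) If (E3) applied $\sigma_B$, set $s\leftarrow\sigma_Bs$. **Return** $s$.

---

The point $w$ makes $c$ likely to be the rarer color in the current subcube. The recursion works only inside that color, which keeps its expected cost small.

**Theorem 4.1** (Sparse and sub-Gaussian estimation). For every $U:2^N\to[0,1]$, the output of Algorithm 1 satisfies:

(a) $\mathbb EZ=\varphi$.

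(b) $Z_i\in\{0,\pm2H\}$ and $\mathbb E|Z_i|\le a_i$ for every $i$.

(c) $\mathbb P\big(|\langle v,Z\rangle|>4Ht\|v\|_2\big)\le4e^{-2t^2}$ for all $v\in\mathbb R^n$ and $t>0$.

(d) The expected number of queries is at most $2+8\sum_ia_i$.

The proof is in Appendix A.1. A vector of sampled marginal contributions satisfies the mean bound in (b), but costs about $n$ queries. Correlation estimators are cheap, but dense. Having (b) and (c) together gives the following variance bound.

**Proposition 4.2** (Variance of linear statistics). Let $U$ be $V$-regular and put $\kappa=6\ell^{3/2}V/n$. Every row of $\Sigma=\mathbb E[ZZ^\top]$ has Euclidean norm at most $\kappa$, and
$$\mathbb E\langle v,Z\rangle^2\le\kappa\,\|v\|_{4/3}^2\qquad\text{for all }v\in\mathbb R^n .$$

The proof is in Appendix A.2. For example, the total value of any group is estimated with variance $\tilde{\mathcal O}(V\sqrt n)$ per sample. The fourth moment appears because $\ell_4$ is dual to $\ell_{4/3}$.

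### 4.2 THE TOP-$m$ ALGORITHM

For each $i$, we choose weights $v^{(i)}\in\mathbb R^n$ and $\lambda_i\in\mathbb R$ such that
$$\sup_{h\in\Phi}\Big|h_i-\langle v^{(i)},h\rangle-\lambda_i\sum_jh_j\Big|\le\frac\varepsilon4,\qquad \|v^{(i)}\|_{4/3}\le\frac{\varepsilon/4}{n^{1/4}\rho(\varepsilon/4)} .\tag{1}$$
Such weights always exist (Lemma A.4). Finding them is a convex problem that uses no queries. For an RKHS ball of radius $\Lambda$ with kernel matrix $K$, the supremum equals $\Lambda\|K^{1/2}(e_i-v^{(i)}-\lambda_i\mathbf 1)\|_2$. Thus (1) is kernel regression with the weights controlled in $\ell_{4/3}$, where GP regression controls them in $\ell_2$.

---

**Algorithm 2** Top-$m$ identification

1. Query $U(N)$ and $U(\emptyset)$.
2. Draw $2\lceil4\ln(n/\delta)\rceil+1$ batches, each of $1+\lfloor24\ell^{3/2}V\sqrt n/\rho(\varepsilon/4)^2\rfloor$ independent outputs of Algorithm 1. Let $\bar Z_k$ be the mean of batch $k$.
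3. Put $\hat f_i=\operatorname{median}_k\langle v^{(i)},n\bar Z_k\rangle+\lambda_in\,(U(N)-U(\emptyset))$.
4. **Return** the indices of the $m$ largest entries of $\hat f$.

---

**Theorem 4.3** (Upper bound). Let $U$ be $V$-regular with $f\in\Phi$. With probability at least $1-\delta$, the output of Algorithm 2 is valid for all $m$ simultaneously. Its expected number of queries, and hence $Q(\Phi,V,\varepsilon,\delta)$, is
$$\mathcal O\!\left(\Big(V+\frac{\ell^{3/2}V^2\sqrt n}{\rho(\varepsilon/4)^2}\Big)\log\frac n\delta\right).$$

The proof is in Appendix A.3. The sampler does not use the features, so the same trainings can serve different kernels.

### 4.3 A LOWER BOUND FOR EVERY FEATURE CLASS

**Theorem 4.4** (Lower bound). There are absolute constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$, $1\le V\le\sqrt n$, $1/n\le\varepsilon\le cV$ and every $\Phi$,
$$Q(\Phi,V,\varepsilon,\delta)\ \ge\ \frac{c\,V\sqrt n}{\ell^{5/2}\,\rho(2\varepsilon)^2}.$$

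The proof is in Appendix A.4. For intuition, suppose we wish to shift the normalized values of $k$ points by $\varepsilon$. A game that compares their share of $S$ with that of a reference set gives them marginal contributions of about $1/\sqrt k$. Regularity allows us to switch this game on for a hidden fraction $V\sqrt k/n$ of the subsets, with a random sign of bias $\varepsilon/V$. Detecting the bias takes about $Vn/(\varepsilon^2\sqrt k)$ queries. The denominator is the squared $\ell_4$ norm of the shift.

For $V=\mathrm{polylog}(n)$ and constant $\delta$, the two theorems give our main result:
$$\tilde\Omega\!\left(\frac{\sqrt n}{\rho(2\varepsilon)^2}\right)\ \le\ Q\ \le\ \tilde{\mathcal O}\!\left(1+\frac{\sqrt n}{\rho(\varepsilon/4)^2}\right).\tag{2}$$

*Remark* 4.5. If $\rho(2\varepsilon)=\infty$, then by Lemma A.4 the two queries $U(N),U(\emptyset)$ determine every $f_i$ to within $2\varepsilon$. Otherwise $\rho(2\varepsilon)\le2\varepsilon$, and $\tilde\Omega(V\sqrt n/\varepsilon^2)$ queries are necessary. Taking $V=\sqrt n$ shows that boundedness of $U$ alone allows no polynomial saving over $n$.

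## 5 RATES FOR SPECIFIC FEATURES

**Proposition 5.1** (Explicit rates). Let $V=\mathrm{polylog}(n)$, let $\delta$ and $D$ be constants, and let $\varepsilon$ lie between $1/n$ and a sufficiently small constant. In the last two rows, the data form a regular grid in $[0,1]^D$ that includes the corners.

| Normalized values | Query complexity |
|---|---|
| Arbitrary | $\tilde\Theta(n/\varepsilon^2)$ |
| Constant on each of $d\ge2$ known equal clusters | $\tilde\Theta(\sqrt{nd}/\varepsilon^2)$ |
| $1$-Lipschitz | $\tilde\Theta(\min\{\sqrt n\,\varepsilon^{-2-D/2},\ n\varepsilon^{-2}\})$ |
| Unit RKHS ball of $e^{-\lVert z-z'\rVert_2^2/2}$ | $\tilde\Theta(\sqrt n/\varepsilon^2)$ |

For clusters, the lower bound holds for each fixed $m\le n-n/d$.

The proof is in Appendix A.5. On irregular data, a single outlying point can make $\rho$ small, because validity concerns every selected point. For the *average* value of the selected set, no condition on the data is needed and the ordinary GP posterior mean suffices.

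**Proposition 5.2** (Arbitrary kernel and data). Let $U$ be $V$-regular, and let $f$ come from a function of RKHS norm at most $\Lambda$. Put $\gamma=\frac12\ln\det(I+K)$. Let $\bar Z$ be the mean of $t$ independent outputs of Algorithm 1, and let $\hat S$ index the $m$ largest entries of $K(K+I)^{-1}n\bar Z$. If $S^*$ is a true top-$m$ set, then
$$\mathbb E\Big(\frac1m\sum_{i\in S^*}f_i-\frac1m\sum_{i\in\hat S}f_i\Big)^2\le\frac{\Lambda^2}{2m}+17\ell^{3/2}V\,\frac nm\,\frac{\sqrt{n\gamma}}{t}.$$

The proof is in Appendix A.6. For the RBF kernel on a compact convex domain, $\gamma=\mathcal O(\log^{D+1}n)$ (Srinivas et al., 2010, Theorem 5). For $V=\mathrm{polylog}(n)$, a constant fraction of any such dataset can therefore be selected to average error $\varepsilon\ge\Lambda/\sqrt m$ with $\tilde{\mathcal O}(\sqrt n/\varepsilon^2)$ trainings.

## 6 CONCLUSION AND LIMITATION

We have determined how much features can help in top-$m$ data values identification for regular utilities: the cost is $\sqrt n$ divided by the squared $L_4$ modulus of the feature class.

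Several limitations remain. 1) The bounds differ by a factor $V\,\mathrm{polylog}(n)$, which matters when $V$ is polynomial in $n$. 2) Queries are exact, and training noise that is absorbed into $U$ can increase $V$. 3) For general $\Phi$, the lower bound concerns the worst $m$. 4) The hard utilities are artificial, so particular learners may be cheaper. We have not evaluated the algorithm empirically.

## A PROOFS FOR THE THEORETICAL RESULTS

### A.1 PROOF FOR THEOREM 4.1

We need three lemmas.

**Lemma A.1.** $\mathbb P(i\in R)=1/H$. Conditional on $i\in R$, the set $S(x)\setminus\{i\}$ has distribution $P_i$.

*Proof.* For every $r$, we have $\mathbb P(i\in R,|R|=r)=\frac1{rH}\cdot\frac rn=\frac1{nH}$. This proves the first claim and shows that $R\setminus\{i\}\sim P_i$ conditional on $i\in R$. We may therefore generate $R\setminus\{i\}$ by including each point independently with a uniformly random probability $q$. Each $j\ne i$ then belongs to $S(x)$ independently with probability $q/2$ or $1-q/2$, according to the coin in step 2. This probability is uniform on $[0,1]$. $\square$

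For the next two lemmas, fix $R,\chi,w$. A *$B$-fiber* is the set of all pairs with given values of $x_{R\setminus B}$ and $y_{R\setminus B}$. The color $c$ in (E3) is constant on each $B$-fiber. Put
$$D_B=\{s:\chi(\sigma_Bs)\ne\chi(s)\},$$
which is invariant under $\sigma_B$.

**Lemma A.2.** The procedure $X_B$ terminates, preserves color, and permutes each $B$-fiber. If $i\in B$ and no refusal at $i$ occurs during a call, then the call swaps $x_i$ and $y_i$.

*Proof.* We use induction from the leaves. Outside $D_B$, the procedure equals $\sigma_B$. At a leaf it is the identity on $D_B$, so all claims hold there.

Let $B$ be internal and fix a $B$-fiber. Let $C$ be its pairs of color $c$, and put $C'=C\cap D_B$. By induction, $G=X_{B_2}\circ X_{B_1}$ permutes $C$. Let $\tau$ act as the identity on $C'$ and as $\sigma_B$ on $C\setminus C'$. It permutes both sets, so $\tau G$ permutes $C$.

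Started at $s\in C'$, the loop (E4) applies $\tau G$ until the first return to $C'$. Cut each cycle of $\tau G$ at its points in $C'$. This shows that the loop terminates, that its first-return map permutes $C'$, and that:

$(*)$ If the loop is run once from each point of $C'$, then each point of $C$ is an input to $G$ at most once.

On $\sigma_BC'$, which is the rest of $D_B$ in the fiber, $X_B$ is the first-return map conjugated by $\sigma_B$. Hence $X_B$ is a color-preserving permutation of the fiber.

Finally, suppose the loop has $k$ iterations and no refusal at $i$ occurs. By induction, $G$ swaps coordinate $i$ in each iteration. The loop applies $\sigma_B$ another $k-1$ times, and (E3) and (E5) together apply it zero or two times. The total number of swaps is odd. $\square$

Now run $X_R$ once on *every* pair, and let $\nu_B(s)$ be the total number of calls $X_B(s)$. The next lemma shows that the loops do not compound across levels.

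**Lemma A.3.** For every node $B$ and every $s\in D_B$,
$$\nu_B(s)+\nu_B(\sigma_Bs)\le2.\tag{3}$$
In each fiber of an internal node, each pair of color $c$ starts at most two iterations of (E4), and no other pair starts any.

*Proof.* We use induction from the root, where $\nu_R\equiv1$. Assume (3) for an internal node $B$, and fix a $B$-fiber. A loop starts at $s\in C'$ exactly when $X_B$ is called on $s$ or on $\sigma_Bs$. This happens at most twice, so $(*)$ gives the second assertion.

Thus, within this fiber, all inputs to $X_{B_1}$ have color $c$ and multiplicity at most two. The same holds for $X_{B_2}$, because $X_{B_1}$ is a color-preserving permutation. If $s\in D_{B_j}$, then $s$ and $\sigma_{B_j}s$ lie in the same $B$-fiber and have opposite colors. At most one of them is ever an input, which proves (3) for $B_j$. $\square$

*Proof of Theorem 4.1.* Condition on $R,O,\theta,w$. By Lemma A.2, $x'$ is uniform and $\chi(x')=\chi(x)$. Also, $y$ is uniform and independent of $x$.

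For $i\in R$, let $x^{i,0}$ and $x^{i,1}$ denote $x$ with coordinate $i$ set to $0$ and $1$. Put $I_i=\mathbb P_x(\chi(x^{i,0})\ne\chi(x^{i,1}))$. Averaging over $\theta$ and applying Lemma A.1 gives
$$\mathbb E\big[\mathbb 1(i\in R)(\chi(x^{i,1})-\chi(x^{i,0}))\big]=\frac{2\varphi_i}H,\qquad \mathbb E[\mathbb 1(i\in R)I_i]=\frac{a_i}H.\tag{4}$$

(a) Under the conditioning, for $i\in R$,
$$\mathbb E[\chi(x)(x_i'-y_i)]=\mathbb E[\chi(x')(x_i'-\tfrac12)]=\tfrac14\mathbb E[\chi(x^{i,1})-\chi(x^{i,0})].$$
Multiply by $2H$ and use (4).

(b) By Lemma A.2, $x_i'\ne y_i$ requires a refusal at $i$. By (3), the number of refusals at $i$ over all root inputs is at most $|D_{\{i\}}|$. The set $D_{\{i\}}$ has density $I_i/2$ among all pairs. Hence $\mathbb P(x_i'\ne y_i)\le I_i/2$ under the conditioning, and (4) gives $\mathbb E|Z_i|\le a_i$.

(c) By Hoeffding's inequality, each of $|\sum_{i\in R}v_i(x_i'-\frac12)|$ and $|\sum_{i\in R}v_i(y_i-\frac12)|$ exceeds $t\|v\|_2$ with probability at most $2e^{-2t^2}$. Apply a union bound.

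(d) By Lemma A.3, the expected number of iterations at $B$ is at most
$$2\,\mathbb P_x\big(\chi(x)\ne\chi(x_{R\setminus B},w_B)\big).$$
Replacing the coordinates of $B$ one at a time shows that the average of this over $w$ is at most $\sum_{i\in B}I_i$. Each $i$ lies in at most $\lceil\log_2n\rceil\le2H$ internal nodes. By (4), the total number $Y$ of iterations therefore satisfies $\mathbb EY\le2\sum_ia_i$.

One query determines $\chi(x)$, after which every call knows the color of its input. There are $1+2Y$ queries in (E1), at most $Y$ in (E3), and $Y$ in (E4). The total is at most $2+4Y$. $\square$

### A.2 PROOF FOR PROPOSITION 4.2

Let $\|v\|_2=1$. We always have $|Z_i\langle v,Z\rangle|\le4H^2\sqrt n$. Theorem 4.1(b) and (c), with $t=\sqrt\ell$, give
$$|(\Sigma v)_i|\le4H\sqrt\ell\,a_i+4H^2\sqrt n\cdot\frac{4}{16n^2}\le\frac{4\ell^{3/2}V}n+\frac{2H}n\le\kappa,$$
where we used $H\le2\sqrt n$. This proves the row bound.

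For arbitrary $v$, we have $2|v_iv_j|\le|v_i|^{4/3}|v_j|^{2/3}+|v_j|^{4/3}|v_i|^{2/3}$. By the symmetry of $\Sigma$ and the Cauchy–Schwarz inequality,
$$v^\top\Sigma v\le\sum_i|v_i|^{4/3}\sum_j|\Sigma_{ij}||v_j|^{2/3}\le\kappa\Big(\sum_i|v_i|^{4/3}\Big)^{3/2}=\kappa\|v\|_{4/3}^2.\qquad\square$$

### A.3 PROOF FOR THEOREM 4.3

**Lemma A.4.** Let $\eta>0$ and $\beta=\eta/(n^{1/4}\rho(\eta))$, with $\beta=0$ if $\rho(\eta)=\infty$. For each $i$, there are $v$ and $\lambda$ such that $\|v\|_{4/3}\le\beta$ and $|h_i-\langle v,h\rangle-\lambda\sum_jh_j|\le\eta$ for all $h\in\Phi$.

*Proof.* Let $E=\operatorname{span}\Phi$. The gauge $p(h)=\inf\{t>0:h\in t\Phi\}$ is a seminorm on $E$. We claim that every $h\in E$ with $\sum_jh_j=0$ satisfies
$$|h_i|\le\eta\,p(h)+\beta\|h\|_4 .$$
Indeed, if $|h_i|>\eta p(h)$, then $\eta h/|h_i|$ belongs to $\Phi$ and is admissible in Definition 2.3. This gives $|h_i|\le\beta\|h\|_4$.

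Consider the functional $(h,h)\mapsto h_i$ on these diagonal pairs. By the Hahn–Banach theorem, it extends to a functional $(g,g')\mapsto\psi(g)+\langle v,g'\rangle$ on $E\times\mathbb R^n$ that is dominated by $\eta p(g)+\beta\|g'\|_4$. Thus $|\psi|\le\eta$ on $\Phi$ and $\|v\|_{4/3}\le\beta$. The functional $h_i-\psi(h)-\langle v,h\rangle$ on $E$ vanishes whenever $\sum_jh_j=0$, so it equals $\lambda\sum_jh_j$ for some $\lambda$. $\square$

*Proof of Theorem 4.3.* By Proposition 4.2 and (1),
$$\operatorname{Var}\langle v^{(i)},nZ\rangle\le\frac{6\ell^{3/2}V\sqrt n}{\rho(\varepsilon/4)^2}\Big(\frac\varepsilon4\Big)^2.$$
By Chebyshev's inequality, each batch estimates $\langle v^{(i)},f\rangle$ to within $\varepsilon/4$ with probability at least $3/4$. There are at least $8\ln(n/\delta)$ batches, so by Hoeffding's inequality their median fails with probability at most $\delta/n$.

Efficiency, (1) and a union bound now give $\|\hat f-f\|_\infty\le\varepsilon/2$ with probability at least $1-\delta$. On this event, every selected $i$ satisfies $f_i\ge\hat f_{(m)}-\varepsilon/2\ge f_{(m)}-\varepsilon$. Each sample costs at most $2+8V$ queries in expectation, which gives the stated cost. $\square$

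### A.4 PROOF FOR THEOREM 4.4

Throughout, $n$ is sufficiently large and $C$ denotes absolute constants. We prove the following two-point bound.

**Lemma A.5.** There is an absolute constant $c_0>0$ with the following property. Let $1\le V\le\sqrt n$, $\|h^0\|_\infty\le1/4$, $\sum_ih_i=0$ and $1/n\le\|h\|_\infty\le c_0V$. Suppose an algorithm determines $\xi\in\{\pm1\}$ with probability at least $3/4$ on every $V$-regular utility with $f=h^0+\xi h$. Then its worst-case expected number of queries is at least $c_0Vn/(\ell^{5/2}\|h\|_4^2)$.

The values must equal $h^0\pm h$ *exactly*, since $\Phi$ may have empty interior.

*Proof.* Fix a prime $L\in[64\ell,128\ell]$ and put $M=n^{10}$. Split $N$ into halves $N_1,N_2$ whose sizes differ by at most one. In Steps 1–4, $P$ is one half. The set $R$ lies in the other half and consists of $J$ blocks of size $L$, with $r=|R|=JL\ge n/4$. Thus $|P|\le3r$.

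**Step 1: an address with small marginal effects.** A set $S$ induces a pattern in $\{0,1\}^L$ on each block. Consider a weight $j\in[L/4,3L/4]$. Since $L$ is prime, the patterns of weight $j$ form $\binom Lj/L$ rotation classes of size $L$. There are at least $JM$ classes, because $\binom Lj\ge2^{L/4}\ge n^{11}$.

Declare $M\lfloor\binom Lj/(LJM)\rfloor$ of these classes *live*, and give each label in $\{1,\dots,M\}$ to equally many live classes. No pattern of any other weight is live. Use the same rule in all blocks. If exactly one block is live, its label is the *address* of $S$. Otherwise $S$ has no address.

Suppose points are included independently with probability $p$. Then the following hold.

(i) Given the block weights and the set of live blocks, the labels of the live blocks are independent and uniform.

(ii) A block is live with probability at most $1/J$, even when one of its bits is fixed. Indeed, given its weight and that bit, its rotation class is uniform.

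(iii) For $p\in[2/5,3/5]$, an address exists with probability at least $0.09$. Indeed, by Chebyshev's inequality a block has weight in $[L/4,3L/4]$ with probability at least $1/2$. It is therefore live with probability $q\in[\frac1{4J},\frac1J]$, and $Jq(1-q)^{J-1}\ge1/(4e)$.

**Step 2: comparison games.** For a nonempty $A\subseteq P$ of size $k$, define
$$d_A(S)=\sqrt k\Big(\frac{|S\cap A|}k-\frac{|S\cap R|}r\Big),\qquad g_A(S)=\max\{-1,\min\{1,d_A(S)/6\}\}.$$
Marginal contributions to $g_A$ lie in $[0,1/(6\sqrt k)]$ for points of $A$. For points of $R$, they are at most $\sqrt k/(6r)$ in absolute value. For $i\in A$, put
$$\mu_A=\mathbb E_{S\sim P_i}\big[\mathbb 1(S\text{ has an address})\,(g_A(S\cup\{i\})-g_A(S))\big],$$
which does not depend on $i$.

Given $p$, the variable $d_A(S)$ has mean $-p/\sqrt k$ and variance at most $(1+k/r)/4\le1$. With probability at least $0.96$ it is within $5$ of its mean. In that case neither $g_A(S)$ nor $g_A(S\cup\{i\})$ is clipped. Together with (iii), this gives
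$$\mu_A\ge\frac15\,(0.09-0.04)\,\frac1{6\sqrt k}=\frac1{600\sqrt k}.\tag{5}$$

**Step 3: two close distributions over comparison games.** Let $0<\alpha\le1/(12000\sqrt n)$, and let $u$ be supported on $P$ with $\|u\|_\infty\le\alpha$. For $0<|t|\le\alpha$, put $A_t=\{i:u_i/t>1\}$ and $k(t)=|A_t|$. Unless stated otherwise, integrals run over those $t$ with $A_t\neq\emptyset$. We have
$$u=\int\operatorname{sgn}(t)\,\mathbf 1_{A_t}\,dt,\qquad\int|t|^3k(t)\,dt=\tfrac14\|u\|_4^4 .$$
Put $t_0=\alpha n^{-3}$ and $b(t)=\min\{1/2,\ \ell(|t|+t_0)/\alpha\}$. Then
$$\int\frac{dt}{b(t)}\le4\alpha+\frac{2\alpha}\ell\ln(1+n^3)\le10\alpha.\tag{6}$$

For $\xi=\pm1$, define a distribution $\pi^\xi$ over games as follows. Choose $t$ with density $1/(b(t)\mu_{A_t})$, and output $\pm g_{A_t}$ with a random sign of mean $\xi\operatorname{sgn}(t)b(t)$. By (5) and (6), this has total probability at most $6000\alpha\sqrt n\le1/2$. With the remaining probability, output the zero game. There are at most $2n$ nonzero outcomes.

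Two random signs with means $b$ and $-b$ have relative entropy at most $3b^2$ when $|b|\le1/2$. Hence
$$\mathrm{KL}(\pi^+\|\pi^-)\le1800\int b(t)\sqrt{k(t)}\,dt\le\frac{1800\,\ell}\alpha\int(|t|+t_0)\sqrt{k(t)}\,dt .$$
The range $|t|\le t_0$ contributes at most $4\alpha^2n^{-5}$ to the last integral. By the Cauchy–Schwarz inequality, the rest contributes at most
$$2\Big(\int|t|^3k(t)\,dt\Big)^{1/2}\Big(\int_{t_0\le|t|\le\alpha}\frac{dt}{|t|}\Big)^{1/2}\le\sqrt{6\ell}\,\|u\|_4^2 .$$
Therefore
$$\mathrm{KL}(\pi^+\|\pi^-)\le C\ell^{3/2}\big(\|u\|_4^2+\alpha^2n^{-5}\big)/\alpha.\tag{7}$$

**Step 4: a random game with exact values.** Form a table of $M$ games. For each nonzero outcome $g$, insert $\lfloor M\pi^\xi(g)\rfloor$ copies of $g$, and one copy of $g$ multiplied by the fractional part of $M\pi^\xi(g)$. Fill the remaining positions with the zero game, and shuffle the table uniformly. If $S$ has an address, let $W(S)$ be the value at $S$ of the game stored there. Otherwise let $W(S)=0$. The following statements hold for every shuffle.

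For $i\in P$, the address does not depend on $i$. The comparison games depend on $S\cap R$ only through its size. So (i) gives
$$\varphi_i(W)=\int\frac{\xi\operatorname{sgn}(t)b(t)}{b(t)\mu_{A_t}}\,\mu_{A_t}\mathbb 1(i\in A_t)\,dt=\xi u_i,\qquad a_i(W)\le\int\frac{dt}{b(t)}\le10\alpha .$$
The game $W$ is invariant under rotating a block and under permuting the blocks. Hence all points of $R$ have the same SV. Points outside $P\cup R$ are null, and $W(\emptyset)=W(N)=0$. Efficiency gives
$$\varphi(W)=\xi\Big(u-\frac{\sum_ju_j}r\mathbf 1_R\Big).\tag{8}$$

Now let $i\in R$. By (ii), its block is live in $S$ or in $S\cup\{i\}$ with probability at most $2/J$. Otherwise adding $i$ leaves the address unchanged, and the address is uniform if it exists. Using $|W|\le1$, (5) and (6), we obtain
$$a_i(W)\le\frac4J+\int\frac{600\sqrt{k(t)}}{b(t)}\cdot\frac{\sqrt{k(t)}}{6r}\,dt\le\frac{16L}n+3000\alpha .$$

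A query to $W$ can be answered by reading at most one table entry, whose position depends only on $S$. However the positions are chosen, the newly read entries form a sample without replacement. For $T\le n^4$, the first $T$ of them are within total variation distance
$$T^2/M+4nT/M\le2n^{-2}\tag{9}$$
of $T$ independent draws from $\pi^\xi$. The first term accounts for sampling without replacement, and the second for rounding.

**Step 5: the hard utilities.** Put
$$\zeta=\min\Big\{1,\frac V{8L}\Big\},\qquad\alpha=\frac V{12000\,n\zeta},\qquad u=\frac{8h}{n\zeta}.$$
Since $V/\zeta=\max\{V,8L\}\le\sqrt n$, this $\alpha$ is allowed in Step 3. For $c_0\le1/384000$, we have $4\|u\|_\infty\le\alpha$. The assumption $\|h\|_\infty\ge1/n$ gives $\alpha^2n^{-5}\le\|u\|_4^2$.

Let $u^1$ be $u$ restricted to $N_1$. Construct $W_1$ from $u^1$ with a reference set $R\subseteq N_2$, and put
$$u^2=u-u^1+\frac{\sum_ju_j^1}r\mathbf 1_R .$$
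This vector is supported on $N_2$ and sums to zero. Hölder's inequality and $|N_1|\le3r$ give $\|u^2\|_q\le4\|u\|_q$ for $q=4,\infty$. Construct $W_2$ from $u^2$ with a reference set in $N_1$, the same $\xi$, and an independent shuffle. By (8), $\varphi(W_1+W_2)=\xi u$. Define
$$U(S)=\frac12+\frac1n\sum_{i\in S}h_i^0+\frac\zeta8\big(W_1(S)+W_2(S)\big).$$
Then $U$ takes values in $[0,1]$ and $n\varphi(U)=h^0+\xi h$. It is $V$-regular, because
$$a_i(U)\le\frac1{4n}+\frac\zeta8\Big(3010\alpha+\frac{16L}n\Big)\le\frac Vn\Big(\frac14+\frac1{30}+\frac14\Big).$$
By (7) and $\zeta\ge1/(8L)$, the relative entropy $\mathrm{KL}(\pi^+\|\pi^-)$ for either table is at most
$$\omega=C\ell^{5/2}\|h\|_4^2/(Vn).$$

Suppose the algorithm makes at most $Q$ queries in expectation, and stop it after $T=\lfloor10Q\rfloor$ queries. We may assume $T\le n^4$, because the claimed bound is at most $n^{7/2}$. By Markov's inequality, the stopped algorithm succeeds with probability at least $0.65$ for each $\xi$. Its two output distributions are thus at total variation distance at least $0.3$.

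Its output is a function of its own randomness and the first $T$ entries read from each table. By (9) and Pinsker's inequality, the distance is at most $\sqrt{T\omega}+8n^{-2}$. Hence $T\omega\ge0.04$, which proves the lemma. $\square$

*Proof of Theorem 4.4.* We may assume $\rho(2\varepsilon)<\infty$. Choose $h\in\Phi$ with $\sum_ih_i=0$, $\|h\|_\infty\ge2\varepsilon$ and $\|h\|_4\le2n^{1/4}\rho(2\varepsilon)$. Scale it down so that $\|h\|_\infty=2\varepsilon$. Then $\pm h\in\Phi$. Since $h$ sums to zero, $\max_ih_i-\min_ih_i>2\varepsilon$.

For $m=1$, no answer is valid for both $h$ and $-h$. A correct algorithm therefore determines the sign, and Lemma A.5 applies with $h^0=0$. $\square$

### A.5 PROOF FOR PROPOSITION 5.1

By (2), it suffices to estimate $\rho$.

**Clusters.** A vector that reaches height $\varepsilon$ does so on a whole cluster. For two clusters $A,A'$, the vector $\varepsilon(\mathbf 1_A-\mathbf 1_{A'})$ is admissible. Hence $\varepsilon^4/d\le\rho(\varepsilon)^4\le2\varepsilon^4/d$. The first row of the table is the case $d=n$.

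For a fixed $m\le n-n/d$, put $q=\lceil md/n\rceil-1\le d-2$ and $h=2\varepsilon(\mathbf 1_A-\mathbf 1_{A'})$. Let $h^0$ be $0$ on $A\cup A'$, $4\varepsilon$ on $q$ other clusters, and $-4\varepsilon$ elsewhere. A set valid for both $h^0+h$ and $h^0-h$ would lie in those $q$ clusters, which contain fewer than $m$ points. Lemma A.5 gives the lower bound.

**Lipschitz values.** If $|h_i|\ge\varepsilon$, then $|h|\ge\varepsilon/2$ within distance $\varepsilon/2$ of $z_i$. Conversely, $(\varepsilon-\|z\|_2)_+-(\varepsilon-\|z-\mathbf 1\|_2)_+$ is admissible by the symmetry of the grid. Counting grid points gives $\rho(\varepsilon)^4=\Theta(\varepsilon^4\max\{\varepsilon^D,1/n\})$.

**RBF values.** A multiple of $e^{-\|z\|_2^2/2}-e^{-\|z-\mathbf 1\|_2^2/2}$ is admissible for small $\varepsilon$, so $\rho(\varepsilon)\le\varepsilon$.

Conversely, let $F$ lie in the unit ball and satisfy $|F(z_i)|\ge\varepsilon$ for some $i$. By the reproducing property, its $k$-th derivatives in unit directions are at most $\sqrt{(2k-1)!!}\le\sqrt{2^kk!}$ in absolute value. Its Taylor polynomial $g$ of degree $k-1$ therefore has error at most $(2D)^{k/2}/\sqrt{k!}$ on $[0,1]^D$. This is at most $\varepsilon/8$ for some $k=\mathcal O(\ell)$.

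Markov's inequality for polynomials gives $\|\partial_jg\|_\infty\le2k^2\|g\|_\infty$ on $[0,1]^D$. So $|g|\ge\|g\|_\infty/2\ge7\varepsilon/16$ on a cube of side $1/(4Dk^2)$, and $|F|\ge\varepsilon/4$ there. For large $n$, this cube contains a fraction $\Omega(k^{-2D})$ of the grid. Hence $\rho(\varepsilon)=\Omega(\varepsilon\ell^{-D/2})$. $\square$

### A.6 PROOF FOR PROPOSITION 5.2

Put $\Pi=K(K+I)^{-1}$ and $\hat f=n\Pi\bar Z$. We can write $f=K^{1/2}g$ with $\|g\|_2\le\Lambda$, so $\|(I-\Pi)f\|_2\le\Lambda/2$. Moreover,
$$\|\Pi^2\|_F^2\le\operatorname{tr}\Pi\le\ln\det(I+K)=2\gamma,$$
and $\|\Sigma\|_F\le\kappa\sqrt n$ by Proposition 4.2. The bias–variance decomposition gives
$$\mathbb E\|\hat f-f\|_2^2\le\frac{\Lambda^2}4+\frac{n^2}t\operatorname{tr}(\Pi^2\Sigma)\le\frac{\Lambda^2}4+\frac{6\ell^{3/2}Vn\sqrt{2n\gamma}}t .$$
Since $\hat S$ maximizes the sum of $\hat f$ over $m$-element sets,
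$$0\le\sum_{i\in S^*}f_i-\sum_{i\in\hat S}f_i\le\sum_{i\in S^*\triangle\hat S}|\hat f_i-f_i|\le\sqrt{2m}\,\|\hat f-f\|_2 .$$
Divide by $m$, square, take expectations, and use $12\sqrt2<17$. $\square$
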